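\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{definition}
\newtheorem{Exam}[Theo]{Example}
\newtheorem{Rema}[Theo]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\Hy}[1]{\ensuremath{(\mathcal H_{#1})}}
\newcommand{\Hw}{\ensuremath{(\mathcal H_4')}}
\newcommand{\Ov}{\ensuremath{(\mathcal O)}}
\newcommand{\TV}[1]{\lVert #1\rVert_{TV}}

\begin{document}

\title{A short proof of exponential ergodicity for non-degenerate generalized Zig-Zag processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
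\maketitle

\begin{abstract}
F\'etique stated that the generalized Zig-Zag process in $\RR^d$ is exponentially ergodic under four assumptions that attract it to the origin. As printed, this statement is false in every dimension, because the assumptions allow reducible processes. We give a short, self-contained proof of a corrected statement. Under the same assumptions, one of which can be weakened, the process is exponentially ergodic with a locally bounded prefactor if and only if its transition laws overlap uniformly on bounded sets. We prove this overlap when the jump rate is locally bounded and the jump kernel dominates, locally uniformly, a measure that is not carried by an affine hyperplane. We also prove it whenever the irreducibility, aperiodicity and petite set properties used in the original argument hold. The main proof consists of a one-parameter Lyapunov function, a translation of the jump times and Banach's fixed point theorem.
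\end{abstract}

\noindent\textbf{MSC Classification:} 60J25, 60J76, 37A25.

\tableofcontents

\section{Introduction}

Velocity jump processes form a basic family of piecewise-deterministic Markov processes (PDMPs, see \cite{Dav}). They describe a particle, typically a bacterium in a chemical gradient \cite{ODA}, that travels along straight lines and picks a new velocity at random times. Fix $d\geq1$ and a non-empty Borel subset $\cV$ of the closed unit ball $\mathcal B(1)$ of $\RR^d$. The \emph{generalized Zig-Zag process} is the PDMP $Z_t=(X_t,V_t)$ on $E=\RR^d\times\cV$ with generator
\begin{equation}\label{gen}
Lh=v\cdot\nabla_xh+\lambda\,(Qh-h),\qquad Qh(x,v)=\int_\cV h(x,v')\,Q(x,v,\dd v').
\end{equation}
Here $\lambda$ is a measurable jump rate and $Q$ is a probability kernel. The name comes from F\'etique \cite{Fet}, where $\cV=\mathcal B(1)$. As in that paper, the process is understood to be well defined for all times (see Section \ref{sec:description}).

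Exponential convergence to equilibrium is known for many choices of $\lambda$ and $Q$. In dimension one, the case of two velocities is treated in \cite{FGM10,FGM15,BR}, and that of a uniform kernel in \cite{CRS}. Mischler and Weng \cite{MW} extended the latter result to all dimensions by spectral methods. Evans and Yolda\c{s} then used Harris's theorem to handle more general rates \cite{EY1} and, in the plane, kernels that depend on the turning angle \cite{EY2}. For the related processes used in sampling, see \cite{BRZ,DBCD,DGM}. The main theorem of \cite{Fet} stands apart because it imposes no particular form on $\lambda$ or $Q$. That theorem is the subject of this paper.

\subsection*{Framework}

Let $\theta(x,v)=x\cdot v/|x|$ be the radial velocity, with $\theta(0,v)=0$. We write $E_R=\{(x,v)\in E:|x|\leq R\}$, and call a function locally bounded if it is bounded on every $E_R$. The assumptions of \cite{Fet} read as follows.
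\begin{itemize}
\item[\Hy1] $\lambda\geq\lambda_{\min}$ on $E$, for some $\lambda_{\min}>0$.
\item[\Hy2] $\lambda_{\max}:=\sup_{\{\theta\leq0\}}\lambda<\infty$.
\item[\Hy3] For some $p,\theta_0,\bar\theta\in(0,1]$, if $x\neq0$ and $\theta(x,v)>-\bar\theta$, then
\[Q\big(x,v,\{v':\theta(x,v')\leq-\theta_0\}\big)\geq p.\]
\item[\Hy4] For some $\theta_*\in\big[0,(p\theta_0)^2\lambda_{\min}/\lambda_{\max}\big)$, $\beta>1/(p\theta_0)^2$ and $\Delta>0$, we have $\lambda(x,v)\geq\beta\lambda_{\max}$ whenever $\theta(x,v)\geq\theta_*$ and $|x|\geq\Delta$.
\end{itemize}
Let $(P_t)$ be the semigroup of $Z$. The process is \emph{exponentially ergodic} if, for some probability measure $\pi$, some finite function $M$ and some $\rho\in(0,1)$,
\begin{equation}\label{ergodic}
\TV{P_t(z,\cdot)-\pi}\leq M(z)\rho^t\qquad(z\in E,\ t\geq0).
\end{equation}
Theorem 1.2 of \cite{Fet} asserts that \Hy1--\Hy4 imply \eqref{ergodic}. \emph{This is false, so the theorem cannot be proved exactly as printed.}

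\begin{Exam}\label{counter}
Split $\cV=\mathcal B(1)$ into $\cV_1=\{|v|\leq\frac12\}$ and $\cV_2=\{\frac12<|v|\leq1\}$. For $v\in\cV_i$, let $Q(x,v,\cdot)$ be the uniform law on $\cV_i$. By rotation invariance, \Hy3 holds with $\bar\theta=1$, $\theta_0=\frac14$ and some $p>0$. Put
\[\beta=2/(p\theta_0)^2,\qquad \lambda(x,v)=\min\{\beta,\,1+\max(x\cdot v,0)\}.\]
Then \Hy1 and \Hy2 hold with $\lambda_{\min}=\lambda_{\max}=1$, and \Hy4 holds with $\theta_*=1/\beta$ and $\Delta=\beta^2$. The velocity never leaves the set $\cV_i$ in which it starts. Hence \eqref{ergodic} would force $\pi$ to give mass $1$ to both of the disjoint sets $\RR^d\times\cV_i$.
\end{Exam}

The step that fails is \cite[Proposition 3.3]{Fet}, which claims irreducibility, aperiodicity and petiteness of compact sets. Some non-degeneracy has to be assumed. We use one condition that can be read off the coefficients, and one on the semigroup that admits a converse.
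\begin{itemize}
\item[\Hy5] The rate $\lambda$ is locally bounded. There is a probability measure $\nu$ on $\cV$, not carried by an affine hyperplane, and for each $R$ there is $q_R>0$, such that $Q(x,v,A)\geq q_R\,\nu(A\setminus\{v\})$ for all $(x,v)\in E_R$ and all Borel sets $A\subset\cV$.
\item[\Ov] For each $R$ there is $t>0$ such that $\sup_{z,z'\in E_R}\TV{P_t(z,\cdot)-P_t(z',\cdot)}<1$.
\end{itemize}
For locally bounded rates, \Hy5 covers kernels with a density bounded below on the ball or on the sphere. It also covers the one-dimensional Zig-Zag process, where $\cV=\{-1,1\}$ and $Q(x,v,\cdot)=\delta_{-v}$.

Assumption \Hy4, on the other hand, can be relaxed. Since $p\theta_0\leq1$, it implies:
\begin{itemize}
\item[\Hw] Assumption \Hy4 holds with both occurrences of $(p\theta_0)^2$ replaced by $p\theta_0$.
\end{itemize}

\begin{Theo}\label{main}
Assume \Hy1, \Hy2, \Hy3 and \Hw.
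\begin{itemize}
\item[(i)] If \Hy5 holds, the process has a unique invariant probability measure $\pi$, and there are $\alpha,C>0$ and $\rho\in(0,1)$ such that
\[\TV{P_t((x,v),\cdot)-\pi}\leq C\ee^{\alpha|x|}\rho^t\qquad((x,v)\in E,\ t\geq0).\]
\item[(ii)] The same conclusion holds with \Ov\ in place of \Hy5. Conversely, if \eqref{ergodic} holds with a locally bounded $M$, then \Ov\ holds.
\end{itemize}
\end{Theo}

Thus, for a locally bounded prefactor, \Ov\ is the weakest hypothesis that repairs the original statement. Moreover, \Ov\ holds for every process that satisfies the conclusion of \cite[Proposition 3.3]{Fet}, as we show in Proposition \ref{petite}. So Theorem \ref{main} contains all the cases in which the original argument applies.

The general scheme, a Lyapunov function and a minorization followed by Harris's theorem, is standard, and \cite{EY1} uses it for the uniform kernel. What is simpler here is the way its steps are carried out for general $\lambda$ and $Q$. The Lyapunov function has one parameter to choose and needs no cut-off. The minorization is obtained at a fixed time by a translation, with no Jacobian and no density for $Q$. No result on irreducible Markov processes is invoked. The sources of each ingredient are given where it appears.

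Section \ref{sec:prelim} contains the general tools, and Section \ref{sec:main} proves Theorem \ref{main}. The last two sections are complements that the proof does not use. They deal with exponential moments and with the relation to \cite{Fet}.

\section{Preliminaries}\label{sec:prelim}

\subsection{About ergodicity}

For probability measures we set $\TV{\mu-\mu'}=\frac12|\mu-\mu'|(E)$. Applying a Markov kernel does not increase this distance. The next lemma is Harris's theorem, in a form close to that of \cite{HMS}. The argument is due to Hairer and Mattingly \cite{HM}, and we include it for completeness.

\begin{Lem}\label{harris}
Let $H:E\to[0,\infty)$ be measurable, $\eta,b,t_0>0$ and $\varepsilon\in(0,1]$. Suppose that $P_tH\leq\ee^{-\eta t}H+b$ for all $t\geq0$, and that
\[\TV{P_{t_0}(z,\cdot)-P_{t_0}(z',\cdot)}\leq1-\varepsilon\quad\text{whenever }H(z),H(z')\leq8b.\]
Then there is a unique invariant probability measure $\pi$, and \eqref{ergodic} holds with $M=C(1+H)$ for some constant $C$.
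\end{Lem}

\begin{proof}
Take $T\geq t_0$ with $\ee^{-\eta T}\leq\frac12$, and put $\|\mu\|_*=\int(1+\frac{\varepsilon}{2b}H)\,\dd|\mu|$. For $z\neq z'$ let $S=(H(z)+H(z'))/(2b)$, so that $\|\delta_z-\delta_{z'}\|_*=2+\varepsilon S$. Then
\[\|P_T(z,\cdot)-P_T(z',\cdot)\|_*\leq2\TV{P_T(z,\cdot)-P_T(z',\cdot)}+\varepsilon(S/2+1).\]
The right side is at most $2-\varepsilon+\varepsilon S/2$ if $S\leq4$, and at most $2+3\varepsilon S/4$ if $S>4$. In both cases it is at most $\gamma(2+\varepsilon S)$, where $\gamma=1-\varepsilon/6$.

The difference of two distinct probability measures $\mu,\mu'$ is a multiple of $\mu_+-\mu_-$, where $\mu_\pm$ are mutually singular probability measures. Integrating the above bound against $\mu_+(\dd z)\mu_-(\dd z')$ gives $\|\mu P_T-\mu'P_T\|_*\leq\gamma\|\mu-\mu'\|_*$.

The probability measures of finite norm form a complete metric space, which every $P_s$ preserves. So $P_T$ has a unique fixed point $\pi$ in it. As $\pi P_s$ is also a fixed point, $\pi$ is invariant. Finally, with $n=\lfloor t/T\rfloor$,
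\[\TV{P_t(z,\cdot)-\pi}\leq\|P_{nT}(z,\cdot)-\pi\|_*\leq\gamma^n\|\delta_z-\pi\|_*.\]
This is \eqref{ergodic}, and convergence from every point excludes any other invariant probability measure.
\end{proof}

\subsection{Description of the process}\label{sec:description}

Let $T_1<T_2<\cdots$ be the jump times. From $z=(x,v)$, the process follows $(x+sv,v)$ until $T_1$, and the pair $(T_1,V_{T_1})$ has law
\begin{equation}\label{jump}
\exp\Big(-\int_0^s\lambda(x+rv,v)\,\dd r\Big)\,\lambda(x+sv,v)\,Q(x+sv,v,\dd w)\,\dd s.
\end{equation}
It then starts afresh from $Z_{T_1}$. By ``well defined'' we mean the usual requirements: from each state, $\lambda$ is integrable along the motion for a short time, and $T_n\to\infty$ almost surely. Both are automatic when $\lambda$ is locally bounded.

We read $v\cdot\nabla_xh$ in \eqref{gen} as the right derivative at $0$ of $s\mapsto h(x+sv,v)$. Suppose that these maps are locally Lipschitz and right differentiable, and that $h$ and $v\cdot\nabla_xh$ are measurable and locally bounded. Then
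\begin{equation}\label{dynkin}
Lh\leq-\eta h\quad\Longrightarrow\quad P_th\leq\ee^{-\eta t}h.
\end{equation}
Indeed, Dynkin's formula gives $\EE_z[\ee^{\eta(t\wedge T_n)}h(Z_{t\wedge T_n})]\leq h(z)$. All its terms are integrable, even for unbounded $\lambda$: the stopped path stays in $E_{|x|+t}$, it has at most $n$ jumps, and $\EE_z\int_0^{T_n}\lambda(Z_s)\,\dd s\leq n$. Dominated convergence as $n\to\infty$ yields \eqref{dynkin}.

\section{Main result}\label{sec:main}

Throughout this section we assume \Hy1, \Hy2, \Hy3 and \Hw. We write $a^\pm=\max(\pm a,0)$.

\subsection{A Lyapunov function}

By \Hw, we can choose $\tau\in(0,1/\lambda_{\max})$ so close to $1/\lambda_{\max}$ that
\[c=\min\big\{(1-\tau\lambda_{\max})\bar\theta,\ \ \tau\lambda_{\min}p\theta_0-\theta_*,\ \ \tau\beta\lambda_{\max}p\theta_0-1\big\}\]
is positive. Note that $c<1$. Put $\alpha=c/(2\tau)$ and
\[W=\cosh(\alpha|x|),\qquad u=v\cdot\nabla W=\alpha\sinh(\alpha|x|)\,\theta,\qquad H=W-\tau u^-.\]
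In words, a particle heading inwards is credited in advance with the progress it would make in time $\tau$. Since $\tau u^-\leq W/2$,
\begin{equation}\label{size}
\tfrac14\ee^{\alpha|x|}\leq H\leq W\leq\ee^{\alpha|x|}.
\end{equation}

\begin{Prop}\label{drift}
Let $\eta=c\alpha/2$ and $b=4\cosh(\alpha\Delta)/c$. Then $P_tH\leq\ee^{-\eta t}H+b$ for all $t\geq0$.
\end{Prop}

\begin{proof}
The function $W$ is smooth on $\RR^d$. Its Hessian has the radial eigenvalue $\alpha^2W$ and the tangential eigenvalue $\alpha\sinh(\alpha|x|)/|x|\in[0,\alpha^2W]$. Along the motion, $u^-$ is therefore locally Lipschitz, with right derivative at most $\alpha^2W$ in absolute value. As $\tau\alpha^2=\eta$, we get
\[LH\leq\alpha\sinh(\alpha|x|)\,D+\eta W,\qquad\text{where } D=\theta+\tau\lambda\big(\theta^--Q(\theta^-)\big).\]
By \Hy2,
\[D\leq\theta^+-(1-\tau\lambda_{\max})\,\theta^--\tau\lambda\,Q(\theta^-)\leq1.\]
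By \Hy3, $Q(\theta^-)\geq p\theta_0$ when $x\neq0$ and $\theta>-\bar\theta$. So for $|x|\geq\Delta$,
\[D\leq\begin{cases}
-(1-\tau\lambda_{\max})\bar\theta&\text{if }\theta\leq-\bar\theta,\\
\theta_*-\tau\lambda_{\min}p\theta_0&\text{if }-\bar\theta<\theta<\theta_*,\\
1-\tau\beta\lambda_{\max}p\theta_0&\text{if }\theta\geq\theta_*,
\end{cases}\]
and thus $D\leq-c$. Using $\sinh\geq\cosh-1$, we obtain $LH+\eta W\leq c\alpha$ for $|x|\geq\Delta$. For $|x|<\Delta$, the bound $D\leq1$ gives $LH+\eta W\leq(1+c)\alpha\cosh(\alpha\Delta)$. Both bounds are at most $2\alpha\cosh(\alpha\Delta)=\eta b$. Since $H\leq W$, it follows that $L(H-b)\leq-\eta(H-b)$ on $E$, and \eqref{dynkin} concludes.
\end{proof}

\begin{Rema}
Correcting an exponential weight by a function of the radial velocity is an established idea. The corrector in \cite[Section 3.1]{Fet} is a smoothed version of $-\theta^-$. A piecewise linear corrector appears in \cite[(2.3)]{MW} for the uniform kernel. The function $H$ is a variant of these two.
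\end{Rema}

\subsection{Proof of Theorem \ref{main}}

It remains to obtain an overlap from \Hy5. The idea is that the initial state can be absorbed into the durations of $d+1$ runs with affinely independent velocities.

\begin{Prop}\label{small}
Assume \Hy1 and \Hy5. For each $R$ there are $t>0$ and a non-zero measure $\mu$ such that $P_t(z,\cdot)\geq\mu$ for all $z\in E_R$.
\end{Prop}

\begin{proof}
For $w=(w_0,\dots,w_d)\in(\RR^d)^{d+1}$, consider the linear map of $\RR^{d+1}$
\[\Phi_w(h_0,\dots,h_d)=\Big(\sum_ih_iw_i,\ \sum_ih_i\Big).\]
It is invertible when the $w_i$ are affinely independent, and the support of $\nu$ contains $d+1$ such points. A small neighbourhood of this tuple gives a set $\cW\subset\cV^{d+1}$ with $\nu^{\otimes(d+1)}(\cW)>0$, on which $\|\Phi_w^{-1}\|$ is bounded by some $K$. Put $N=K(R+2)$ and $t=(d+1)(N+1)$.

Add fictitious jumps at rate $1$ that leave the velocity unchanged. The process is the same, but in \eqref{jump} the rate $\lambda$ becomes $\lambda+1$ and $\lambda Q$ becomes $\lambda Q+\delta_v$. By \Hy1 and \Hy5, there are $\Lambda,q>0$ such that $\lambda+1\leq\Lambda$ and $\lambda Q+\delta_v\geq q\nu$ on $E_{R+t}$.

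Start from $z=(x,v)\in E_R$, and keep only the paths with exactly $d+1$ jumps before $t$. Such a path stays in $E_{R+t}$. It has velocity $v$ for a time $s$, then velocities $w_0,\dots,w_d$ for times $s_0,\dots,s_d>0$, where $s+\sum_is_i=t$. By \eqref{jump}, the law of these variables is bounded below by
\[\kappa\;\dd s\,\dd s_0\cdots\dd s_{d-1}\;\nu^{\otimes(d+1)}(\dd w),\qquad\kappa=q^{d+1}\ee^{-\Lambda t}.\]
Fix $s\in(0,1)$ and $w\in\cW$. Let $h=\Phi_w^{-1}(x+sv,s)$, so that $|h_i|\leq N$ for all $i$. In the variables $r_i=s_i+h_i$,
\[\sum_ir_i=t,\qquad Z_t=\Big(\sum_ir_iw_i,\ w_d\Big).\]
The translation $(s_i)_{i<d}\mapsto(r_i)_{i<d}$ preserves Lebesgue measure. Its range contains the cube $(N,N+1)^d$: on this cube $r_d=t-\sum_{i<d}r_i>N$, so all the $s_i=r_i-h_i$ are positive. Integrating over the cube, over $s\in(0,1)$ and over $w\in\cW$, we find
\[P_t(z,A)\geq\kappa\int_\cW\int_{(N,N+1)^d}\mathbf 1_A\Big(\sum_ir_iw_i,\ w_d\Big)\,\dd r_0\cdots\dd r_{d-1}\;\nu^{\otimes(d+1)}(\dd w).\]
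The right side is a non-zero measure in $A$ that does not depend on $z$.
\end{proof}

\begin{Rema}
Drawing regularity from the jump times is a standard device for PDMPs, see \cite{BH,BLMZ,BRZ}. The map $\Phi_w$ is used in \cite{CC} to compute the laws of random motions with $d+1$ fixed velocities.
\end{Rema}

\begin{proof}[Proof of Theorem \ref{main}]
Assume \Ov. By \eqref{size}, the set $\{H\leq8b\}$ lies in some $E_R$. Together with Proposition \ref{drift}, this gives the hypotheses of Lemma \ref{harris}. The stated bound follows, since $1+H\leq2\ee^{\alpha|x|}$.

Under \Hy5, Proposition \ref{small} gives $\TV{P_t(z,\cdot)-P_t(z',\cdot)}\leq1-\mu(E)$ for $z,z'\in E_R$. So \Ov\ holds, which proves (i).

Finally, \eqref{ergodic} bounds the same distance by $2\rho^t\sup_{E_R}M$. If $M$ is locally bounded, this is less than $1$ for large $t$, which completes (ii).
\end{proof}

\section{Exponential moments for the invariant measure}

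In \cite[Section 4]{Fet}, exponential moments are studied through semi-regenerative processes. Proposition \ref{drift} gives such a moment directly, with our exponent $\alpha$, and without any non-degeneracy.

\begin{Prop}
Under \Hy1, \Hy2, \Hy3 and \Hw, every invariant probability measure $\pi$ satisfies $\int\ee^{\alpha|x|}\,\dd\pi\leq4b$.
\end{Prop}

\begin{proof}
Invariance and Jensen's inequality give $\pi(H\wedge n)\leq\pi\big((\ee^{-\eta t}H+b)\wedge n\big)$. Let $t\to\infty$, then $n\to\infty$, to get $\pi(H)\leq b$. Now use \eqref{size}.
\end{proof}

\section{Comparison between the two statements}

We first check that the correction loses no case covered by the original argument. The notions below are those of \cite[Section 2.1]{Fet}, and the proof recalls what it uses of them. The result is a continuous-time form of the classical fact that petite sets of an irreducible aperiodic chain are small \cite[Chapter 5]{MT}.

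\begin{Prop}\label{petite}
If the process is irreducible and aperiodic, and every $E_R$ is petite, then \Ov\ holds.
\end{Prop}

\begin{proof}
Irreducibility and aperiodicity provide a set $F$, a non-zero measure $\mu$ and times $t_0,T>0$ with the following properties. For $y\in F$, we have $P_{t_0}(y,\cdot)\geq\mu$, and $P_t(y,F)>0$ for all $t\geq T$. For every $y\in E$, we have $\int_0^\infty P_s(y,F)\,\dd s>0$. By Fubini's theorem, each non-zero finite measure $m$ then satisfies $mP_s(F)>0$ for some $s$.

Taking $m=\mu$, we see that $f(t)=\mu P_{t-t_0}(F)$ is positive for all $t\geq t_1$, for some $t_1\geq t_0$. Also $P_t(y,F)\geq f(t)$ for $y\in F$. So for $y\in F$ and $t\geq t_2:=2t_1+1$, the Markov property gives
\[P_t(y,F)\geq g(t):=\int_{t_1}^{t_1+1}f(s)f(t-s)\,\dd s.\]
The function $g$ is positive. It is continuous, being the convolution of an integrable function with a bounded one.

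Petiteness of $E_R$ means that $\int P_t(z,\cdot)\,a(\dd t)\geq m$ for all $z\in E_R$, for some probability measure $a$ on $\RR_+$ and some non-zero measure $m$. Choose $s$ with $\zeta:=mP_s(F)>0$, and $\ell$ with $a((\ell,\infty))\leq\zeta/2$. For each $z\in E_R$ there is then a time $t_z\leq\ell+s$ with $P_{t_z}(z,F)\geq\zeta/2$. With $t=\ell+s+t_2$, we conclude that
\[P_{t+t_0}(z,\cdot)\geq\frac\zeta2\Big(\min_{[t_2,t]}g\Big)\,\mu\qquad(z\in E_R),\]
which implies \Ov.
\end{proof}

Two further points distinguish the statements.
\begin{itemize}
\item The Lyapunov function of \cite{Fet} depends on a smooth cut-off and on three successively chosen parameters. The first must satisfy $1/(p\theta_0\beta)<\theta_1<\bar\theta$, which is impossible when $\bar\theta\leq1/(p\theta_0\beta)$. Proposition \ref{drift} holds for every $\bar\theta\in(0,1]$, and under the weaker assumption \Hw. Also, Lemma \ref{harris} replaces the appeal to the theorem of Down, Meyn and Tweedie \cite{DMT}.

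\item The constant $q_R$ in \Hy5 cannot be replaced by a positive function of $v$. Let $U$ be the uniform law on $\cV=\mathcal B(1)$, and $\sigma_r$ the uniform law on the sphere of radius $r$. Set $Q(x,v,\cdot)=|v|\sigma_{|v|}+(1-|v|)U$ if $\frac12<|v|<1$, and $Q(x,v,\cdot)=U$ otherwise. Then \Hy3 holds with $\bar\theta=1$, $\theta_0=\frac14$ and some $p>0$. Define $\beta$ and $\lambda$ as in Example \ref{counter}, so that \Hy1--\Hy4 hold.

Start with speed $r\in(\frac12,1)$. The speed equals $r$ until the first draw from $U$, and almost surely never afterwards. Hence
\[\ee^{-\beta(1-r)t}\leq\PP(|V_t|=r)\leq\ee^{-(1-r)t}.\]
If \eqref{ergodic} held, the upper bound would give $\pi(|v|=r)=0$. The lower bound would then give $\rho\geq\ee^{-\beta(1-r)}$, and letting $r\to1$ contradicts $\rho<1$.
\end{itemize}

\end{document}
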